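\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\let\hat\widehat
\let\tilde\widetilde
\newcommand\R{\mathbb{R}}
\newcommand\K{\mathbb{K}}
\newcommand\E{\mathbb{E}}
\newcommand\Haus{{\sf Haus}}
\newcommand\eps{\varepsilon}

\title{Bootstrapping the Debiased Estimator at Critical Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng and Chen build a confidence set for a density level set by thickening the
contour of the debiased kernel estimator by a bootstrap quantile of the Hausdorff
distance. They assume that the gradient of the density does not vanish on the
contour. We ask what is left of the method without this assumption. As it stands,
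the method can fail completely: in every dimension $d\ge2$ and at every nominal
level, there are smooth densities for which the coverage at a saddle level is
arbitrarily close to zero. The failure is nevertheless as narrow as it could be.
Measure the Hausdorff distance on both sides of the contour, which asymptotically
changes nothing at regular levels. Then tripling the radius gives asymptotic
coverage at least $1-4\alpha$, uniformly over a H\"older ball and over all levels
bounded away from zero, with no condition on the geometry of the level set. The
same holds for inverse regression. For density estimation with a compactly
supported kernel, every factor larger than one gives any desired coverage, at a
nominal level that does not depend on the density. These results hold at the
conventional bandwidth and do not rest on consistency of the bootstrap.
\end{abstract}

\section{Introduction}

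A confidence set for the level set $D=\{x:p(x)=\lambda\}$ of a density $p$ is
usually built in one of two ways. The vertical method keeps the points at which a
density estimator is close to $\lambda$. The horizontal method draws a tube around
the estimated contour $\hat D$, with a radius $\hat t$ obtained by bootstrapping
the Hausdorff distance \citep{CGW}. The second method reports uncertainty as one
number, in the units of the data. \citet{CC} apply it to the debiased estimator of
\citet{CCF}. Their tube covers the true contour, rather than a smoothed one, at a
bandwidth of the conventional order $n^{-1/(d+4)}$. They treat inverse regression
in the same way.

The theory of the horizontal method assumes that $\|\nabla p\|$ is bounded away
from zero on $D$; this is assumption (D) of \citet{CC}. It allows the Hausdorff
distance to be linearized. It also excludes the levels at which clusters appear
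and merge, and it excludes plateaus. The user picks $\lambda$ without knowing the
critical values of $p$, so it is natural to ask what the bootstrap radius means
when (D) fails.

As an illustration, suppose that $D$ passes through one saddle, as it does when two
clusters are about to merge. In the setting of Theorem~\ref{thm:fail}(i), the
nominal $95\%$ set then has limiting coverage $90\%$. With many saddles the
coverage can be as close to zero as we like. One might conclude that the
bootstrap radius says nothing at critical levels. We show that it is never too
small by more than a constant factor, and that one is the exact threshold for this
factor.

The main idea is to use a second sample, which appears only in the proof. Let
$\hat p$ and $\hat p'$ be debiased estimators from independent samples. Since
their bias is negligible, the single function $\hat p+\hat p'-p$ looks like a
bootstrap replicate of $\hat p$ and also like a bootstrap replicate of $\hat p'$.
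So the two estimated level sets are usually within $\hat t+\hat t'$ of each other,
whatever their shape. The worst point of $D$ for the first sample is a fixed point
as far as the second sample is concerned, and a fixed point is easy to cover.

\emph{Main Contributions.}
\begin{itemize}
\item Without inflation, no nominal level guarantees any positive coverage when
$d\ge2$ (Theorem~\ref{thm:fail}).
\item With the radius tripled, the coverage is at least $1-4\alpha-O(n^{-c})$
under no geometric assumption, for level sets and for inverse regression
(Theorems~\ref{thm:three} and \ref{thm:reg}).
\item For level sets, every factor $\kappa>1$ works at a suitable nominal level
(Theorem~\ref{thm:kappa}), and the radius is controlled by the actual error of the
estimator (Proposition~\ref{prop:size}).
\end{itemize}

\emph{Related Work.}
The closest results are Theorems 5 and 10 of \citet{CC}, \citet{CGW}, and
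\citet{QP}. All assume a nonvanishing gradient, and the last paper discusses how
geometry affects performance in finite samples. We know of no coverage result for
the bootstrap Hausdorff set without that assumption. Vertical sets go back to
\citet{MP}. Those obtained by inverting a confidence band need no gradient
condition; see \citet{RTS} and, for sharper versions, \citet{TRS}.

That the bootstrap is inconsistent for nondifferentiable functionals is well
known \citep{Du,FS}, and \citet{HO} found such an inconsistency for the number of
modes of a kernel estimator. The usual remedies change the resampling scheme and
need a limit law. We keep the empirical bootstrap and need no limit law.
Lemma~\ref{lem:centre} is an analogue for level sets of a finite-dimensional
result of \citet{KMPV} on Lipschitz functionals. Lemma~\ref{lem:pair} combines two
known devices: counting pairs, as in the analysis of the jackknife+ \citep{BCRT},
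and intersecting two balls of large mass, which also gives a factor three in
\citet{HS}. Anti-concentration for Gaussian maxima is due to \citet{CCK}.
\citet{PT} treat a minimum of maxima, with a bound that sums over the maxima. We
have polynomially many maxima and prove a different bound
(Lemma~\ref{lem:anti}), whose last step is in the spirit of \citet{Bo}.

\emph{Outline.}
Section~\ref{sec:est} recalls the estimators and Section~\ref{sec:set} defines the
confidence sets. Section~\ref{sec:theory} states the results and
Section~\ref{sec:disc} discusses their limits. The proofs are in the appendices.

\section{Debiased Estimator}\label{sec:est}

We follow \citet{CCF} and \citet{CC}. Throughout, $K$ is a kernel with
$\int uu^TK(u)du=c_KI$, the bandwidth $h=h_n$ is deterministic, and
$\tau\in(0,\infty)$ is fixed.

\subsection{Kernel Density Estimator}

Given IID observations $X_1,\dots,X_n$ with density $p$ on $\R^d$, the debiased
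kernel density estimator (KDE) is
$$
\hat p(x)=\frac1{nh^d}\sum_{i=1}^nM_\tau\Big(\frac{x-X_i}h\Big),\qquad
M_\tau(u)=K(u)-\tfrac12c_K\tau^{d+2}(\nabla^2K)(\tau u).
$$
For symmetric $K$, the kernel $M_\tau$ has integral one and its moments of orders
one and two vanish.

\subsection{Local Polynomial Regression}

Given IID pairs $(X_i,Y_i)$ in $\R^2$, let $r(x)=\E(Y\mid X=x)$. The debiased
local linear smoother is
$$
\hat r(x)=\hat r_h(x)-\tfrac12c_Kh^2\,\hat r^{(2)}_{h/\tau}(x).
$$
Here $\hat r_h$ is the local linear estimator of $r$ with bandwidth $h$, and
$\hat r^{(2)}_{h/\tau}$ is the local cubic estimator of $r''$ with bandwidth
$h/\tau$. We set $\hat r\equiv0$ if a local design matrix is singular somewhere in
the region of interest.

\section{Confidence Sets}\label{sec:set}

Fix a compact convex set $\K\subset\R^d$ and a level $\lambda$. For a continuous
function $f$ on $\K$, let
$$
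L^+(f)=\{f\ge\lambda\},\qquad L^-(f)=\{f\le\lambda\},\qquad D(f)=\{f=\lambda\}.
$$
Write $A\oplus s=\{x\in\K:d(x,A)\le s\}$ and $B(x,s)=\{x\}\oplus s$, and let
$\Haus$ be the Hausdorff distance. We use the conventions $d(x,\emptyset)=\infty$
and $\Haus(\emptyset,\emptyset)=0$. The two-sided Hausdorff distance is
$$
\rho(f,g)=\max\big\{\Haus(L^+(f),L^+(g)),\ \Haus(L^-(f),L^-(g))\big\}.
$$
Since $\K$ is convex, the intermediate value theorem gives
\begin{equation}\label{eq:ivt}
d(x,D(f))=\max\{d(x,L^+(f)),\,d(x,L^-(f))\}.
\end{equation}
Hence $\Haus(D(f),D(g))\le\rho(f,g)$.

Let $D=D(p)$ and $\hat D=D(\hat p)$. Let $\hat p^*$ be the debiased KDE of an
empirical bootstrap sample, and let $P^*$ denote probability given the data. The
bootstrap radius is
$$
\hat t_{1-\alpha}=\min\{t\in[0,\infty]:P^*(\rho(\hat p^*,\hat p)>t)\le\alpha\},
$$
and we study the sets $\hat D\oplus\kappa\hat t_{1-\alpha}$ for $\kappa\ge1$. For
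inverse regression we replace $p,\hat p,\hat p^*$ by $r,\hat r,\hat r^*$ and
resample pairs.

\begin{remark}
\citet{CC} take $\kappa=1$ and use $\Haus(D(\hat p^*),\hat D)$ in place of $\rho$.
Under their assumptions the two distances are equal with probability tending to
one. Indeed, suppose that $\nabla p\ne0$ on $D$ and that $f,g$ are close to $p$ in
$C^1$, as $\hat p$ and $\hat p^*$ are when $nh^{d+2}/\log n\to\infty$. Let $x$
maximize $d(\cdot,L^+(f))$ over $L^+(g)$, with a positive value. Then $x$ is near
$D$ and the value is small. In a neighborhood of $x$ of fixed size, $f$ decreases
strictly in the direction $-\nabla p(x)$, so moving $x$ in that direction increases
its distance to $L^+(f)$. Thus $x\in D(g)$. The other three suprema in $\rho$ are
treated alike.
\end{remark}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Kernel Density Estimator}

For $0<\delta_0\le1$, let $\Sigma(2+\delta_0,L_0)$ be the class of functions whose
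derivatives of orders $0,1,2$ are bounded by $L_0$ and whose second derivatives are
$\delta_0$-H\"older with constant $L_0$.

\medskip\noindent{\bf Assumptions.}
\begin{itemize}
\item[(K)] $K$ is a symmetric $C^4$ probability density. It and its derivatives up
to order four decay faster than any power.
\item[(P)] $p\in\Sigma(2+\delta_0,L_0)$ on $\R^d$, $p$ vanishes outside $\K$, and
$\lambda\ge\lambda_0>0$.
\item[(H)] For some $\gamma>0$ and all large $n$, $nh^d\ge n^\gamma$ and
$nh^{d+4+2\delta_0}\le n^{-\gamma}$.
\end{itemize}
Assumption (K) allows the Gaussian kernel, and (H) allows $h\asymp n^{-1/(d+4)}$.
Nothing is assumed about $D$. It may contain degenerate critical points, have
infinitely many components, or have interior points. The constants $C,c>0$ depend
only on $K,\tau,\K$ and the constants in the assumptions, and may change from line
to line.

We begin with the failure. Let $Q(u)=u_1^2-u_2^2-\dots-u_d^2$, and let
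$\bar\Phi=1-\Phi$ be the standard normal tail. The asymptotically MISE-optimal
bandwidth of the usual KDE is
$$
h_{\rm opt}=\Big(\frac{d\int K^2}{n\,c_K^2\int(\nabla^2p)^2}\Big)^{1/(d+4)}.
$$

\begin{thm}[Undercoverage at saddle levels]\label{thm:fail}
Assume (K), and let $d\ge2$ and $0<\alpha<1$.
\begin{itemize}
\item[(i)] Assume (P), (H) and $nh^{d+4}\to\infty$. Suppose that $D$ contains
exactly one critical point $x_1$, near which $p(x)-\lambda$ is a positive multiple
of $Q(x-x_1)$. Then
$$
P(D\subset\hat D\oplus\hat t_{1-\alpha})\to1-2\bar\Phi(z),\qquad\text{where }
\bar\Phi(z)+\bar\Phi(3z)=\alpha.
$$
\item[(ii)] For every $\eps>0$ there are a compactly supported $C^\infty$ density
$p$ and a level $\lambda>0$ such that all critical points on $D$ are nondegenerate
saddles and, with $h=h_{\rm opt}$ and any $\K$ containing the support,
$$
\limsup_{n\to\infty}P(D\subset\hat D\oplus\hat t_{1-\alpha})\le\eps.
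$$
\end{itemize}
Both statements also hold for the radius of \citet{CC}.
\end{thm}

For $\alpha=0.05$ the limit in (i) is $0.900$. So the bootstrap does not estimate
the law of the Hausdorff error. The next lemma says what it does estimate.

\begin{lem}[The target of the bootstrap]\label{lem:centre}
Assume (K), (P), (H). Let $\hat p'$ be the debiased KDE of an independent sample
of size $n$. With probability at least $1-Cn^{-c}$,
$$
\sup_{s\ge0}\Big|P^*\big(\rho(\hat p^*,\hat p)\le s\big)
-P\big(\rho(\hat p+\hat p'-p,\ \hat p)\le s\mid X_1,\dots,X_n\big)\Big|\le Cn^{-c}.
$$
\end{lem}

Debiasing matters here. At the conventional bandwidth, the error of the usual KDE
contains a bias that the bootstrap does not reproduce. The function
$\hat p+\hat p'-p$ is symmetric in the two samples, and the following elementary
lemma exploits this. In it, $\rho$ may be any pseudometric with values in
$[0,\infty]$.

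\begin{lem}[From pointwise to simultaneous coverage]\label{lem:pair}
Let $\omega,\omega'$ be IID. Let $f=f(\omega)$ be an estimate,
$t=t(\omega)\in[0,\infty]$ a radius, and
$f^\circ=f^\circ(\omega,\omega')=f^\circ(\omega',\omega)$. Let $g_1,g_2,\dots$
satisfy $g_j(f_1)\le g_j(f_2)+\rho(f_1,f_2)$ for all $f_1,f_2$. Suppose that
\begin{itemize}
\item[(a)] $P(\rho(f^\circ,f)>t\mid\omega)\le\alpha$ on an event of probability at
least $1-\eta$;
\item[(b)] $P(g_j(f)>t)\le\beta$ for every $j$.
\end{itemize}
Then $P(\sup_jg_j(f)>3t)\le2\alpha+2\beta+\eta$.
\end{lem}

\begin{thm}[Confidence set at an arbitrary level]\label{thm:three}
Assume (K) and (H). For every $\alpha\in(0,1)$ and every $(p,\lambda)$ satisfying
(P),
$$
P\big(L^\pm(p)\subset L^\pm(\hat p)\oplus3\hat t_{1-\alpha}\text{ for both signs}\big)
\ge1-4\alpha-Cn^{-c}.
$$
In particular, $P(D\subset\hat D\oplus3\hat t_{1-\alpha})\ge1-4\alpha-Cn^{-c}$.
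\end{thm}

Thus $\hat D\oplus3\hat t_{1-\alpha/4}$ is an asymptotically honest $1-\alpha$
confidence set. The numbers $3$ and $4$ do not depend on the dimension, the kernel
or the density. If we give up an explicit nominal level, the factor can be lowered
to the threshold set by Theorem~\ref{thm:fail}.

\begin{thm}[Every factor above one suffices]\label{thm:kappa}
Assume (K) with $K$ compactly supported. For every $\kappa>1$ and $\eps>0$ there
is $\alpha>0$, depending only on $\kappa$, $\eps$ and $M_\tau$, such that under (H)
$$
\liminf_{n\to\infty}\ \inf_{(p,\lambda)}P(D\subset\hat D\oplus\kappa\hat t_{1-\alpha})\ge1-\eps,
$$
where the infimum is over all pairs satisfying (P).
\end{thm}

By Theorem~\ref{thm:fail}(ii), this statement is false for $\kappa=1$, $\eps<1$
and $d\ge2$. Its proof uses the condition that removes the bias a second time: on
a ball of radius $h$, the density is a quadratic polynomial up to an error much
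smaller than the noise.

The coverage is not bought with an uninformative radius. Let $w_k(\beta)$ be the
$1-\beta$ quantile of $\rho(\hat p_k,p)$, where $\hat p_k$ is the debiased KDE with
$k$ observations and bandwidth $h$.

\begin{prop}[Size of the radius]\label{prop:size}
Assume (K), (P), (H). For $\alpha,\beta\in(0,1)$,
$$
P\big(\hat t_{1-\alpha}>w_n(\beta)+w_{\lfloor n/2\rfloor}(\alpha\beta)\big)\le2\beta+Cn^{-c}/\alpha.
$$
\end{prop}

The radius therefore shrinks at whatever rate the estimator achieves at the given
level, although that rate is unknown.

\subsection{Local Polynomial Regression}

Here $d=1$ and $\K$ is a compact subinterval of $(0,1)$.

\medskip\noindent{\bf Assumptions.}
\begin{itemize}
\item[(R)] $X\in[0,1]$, $|Y|\le L_0$, $|\lambda|\le L_0$ and
$r\in\Sigma(2+\delta_0,L_0)$ on $[0,1]$. The density $p_X$ of $X$ and the function
$x\mapsto{\sf Var}(Y\mid X=x)$ are $L_0$-Lipschitz on $[0,1]$, with values in
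$[1/L_0,L_0]$.
\end{itemize}

\begin{thm}[Inverse regression without a slope condition]\label{thm:reg}
Assume (K) with $K$ compactly supported, (H) and (R). For every $\alpha\in(0,1)$,
$$
P\big(D(r)\subset D(\hat r)\oplus3\hat t_{1-\alpha}\big)\ge1-4\alpha-Cn^{-c}.
$$
\end{thm}

This removes assumption (R2) of \citet{CC}. The regression curve may touch the
level without crossing it, or stay at the level on an interval.

\section{Discussion}\label{sec:disc}

The bootstrap Hausdorff radius is inconsistent at critical levels, but a constant
multiple of it remains a valid bound. We close with what the results leave open.

\begin{itemize}
\item {\bf What is covered.} The theorems say that every point of $D$ is close to
$\hat D$, as in \citet{CC}. They do not say that every point of $\hat D$ is close
to $D$. The positive results use $\rho$. We do not know whether they hold at all
levels for the distance between the contours alone.
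\item {\bf Constants.} The tripled set is conservative at regular levels, and we do
not claim that it is smaller than a well-calibrated vertical set. We do not know
the best constant in place of $4$. The level $\alpha$ in Theorem~\ref{thm:kappa}
is not explicit. Whether inflation is necessary when $d=1$ is open.
\item {\bf Other geometric features.} Lemma~\ref{lem:pair} makes no reference to
level sets. To apply it to modes or ridges, one would need a pointwise bound and an
analogue of Lemma~\ref{lem:centre}.
\end{itemize}

\appendix

\section{Gaussian approximation}\label{app:gauss}

Write $m=nh^d$, and write $\eps_n$ for any bound of the form $Cn^{-c}$. By (H),
both $h$ and $1/m$ are at most $\eps_n$, and $h\ge1/n$. We may assume that $n$ is
large. For random continuous functions on $\K$, we write $U\approx V$ if they can
be coupled so that $P(\|U-V\|_\infty>\eps_n)\le\eps_n$. This relation is
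transitive.

In this appendix $M$ is a $C^1$ function with $\int M=1$ such that $M$ and
$\nabla M$ decay faster than any power, and $M_x(y)=M((x-y)/h)$. The pairs
$(X_i,w_i)$ are IID, $|w_i|\le C$, and $X_i$ has a density $p_X\le C$ supported in
a fixed bounded set. Put $v(y)=p_X(y)\E(w_1^2\mid X_1=y)$ and
$$
G(x)=h^{-d/2}\int M_x(y)\sqrt{v(y)}\,W(dy),
$$
where $W$ is white noise. Then
\begin{equation}\label{eq:incr}
\E G(x)^2\le\|v\|_\infty\|M\|_2^2,\qquad
\E|G(x)-G(x')|^2\le\|v\|_\infty\|\nabla M\|_2^2\,\|x-x'\|^2/h^2.
\end{equation}
By the inequalities of Dudley and Borell, with probability $1-\eps_n$ we have
$\|G\|_\infty\le C\sqrt{\log n}$, and $G$ varies by at most $1/n$ over distances
up to $n^{-3}$.

The first lemma is of a standard kind; binning for this purpose goes back to
\citet{Ne}. We use the one-dimensional case of Theorem 1.1 of \citet{Za}, combined
with Strassen's theorem: for each $t>0$, a sum of independent centered variables
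bounded by $b$ can be coupled with a centered normal variable of the same variance
so that they differ by more than $t$ with probability at most $C_1e^{-t/(C_2b)}$,
where $C_1,C_2$ are absolute constants. By passing to the limit, the same holds
for a centered compound Poisson variable with jumps bounded by $b$.

\begin{lem}\label{lem:couple}
Let $(X_i^*,w_i^*)$ be an empirical bootstrap sample, and put
$$
U(x)=\frac1{\sqrt m}\sum_{i=1}^n\big(w_iM_x(X_i)-\E w_iM_x(X_i)\big),\qquad
U^*(x)=\frac1{\sqrt m}\sum_{i=1}^n\big(w_i^*M_x(X_i^*)-w_iM_x(X_i)\big).
$$
Then $U\approx G$. Outside a set of samples of probability $\eps_n$, also
$U^*\approx G$ under $P^*$.
\end{lem}

\begin{proof}
Let $\nu=m^{-1/(2d+2)}$ and partition the support into $O(n)$ cubes $I$ with side
$\nu h$ and centers $c_I$. Note that $n(\nu h)^d\ge\sqrt m$. Consider laws $\mu$
of $(X,w)$ such that, for all $I$,
\begin{equation}\label{eq:mu}
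\mu(X\in I)\le C(\nu h)^d,\qquad
\Big|\big(n\,\E_\mu w^21_{X\in I}\big)^{1/2}-\big(n\textstyle\int_Iv\big)^{1/2}\Big|\le C\sqrt{\log n}.
\end{equation}
The true law qualifies. By Bernstein's inequality, so does the empirical law with
probability $1-\eps_n$. It suffices to show that the centered sum of $n$ draws from
any such $\mu$, divided by $\sqrt m$, is $\approx G$. We make four replacements.
Each error bound holds uniformly in $x$ with probability $1-\eps_n$. The first two
follow from Bernstein's inequality on a grid of polynomial size.

First, replace the number of draws by a Poisson variable with mean $n$, keeping the
centering. This adds or removes at most $\sqrt n\log n$ terms. Since
$\E_\mu|M_x(X)|\le Ch^d$, the error is at most $C(h^{d/2}+m^{-1/2})\log n$.

Second, replace $M_x(X)$ by $M_x(c_I)$ when $X\in I$, both in the sum and in its
mean. The difference has second moment at most $C\nu^2h^d$, so the error is at most
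$C(\nu+m^{-1/2})\log n$.

The process is now $m^{-1/2}\sum_IM_x(c_I)S_I$, with independent centered compound
Poisson variables $S_I$. Third, by the coupling above and \eqref{eq:mu}, replace
each $S_I$ by $\sqrt n\int_I\sqrt v\,dW$ with an error of at most $C\log n$. As
$\sum_I|M_x(c_I)|\le C\nu^{-d}$, the total error is at most
$Cm^{-1/2}\nu^{-d}\log n=C\nu\log n$.

Fourth, replace the resulting Gaussian process by $G$. The difference has variance
at most $C\nu^2$, and its increments obey \eqref{eq:incr} up to a constant. Its
supremum is therefore at most $C\nu\sqrt{\log n}$.
\end{proof}

Level sets are not continuous in the uniform norm, so we also need
anti-concentration. Suppose from now on that $|v(y)-v(x)|\le C\|x-y\|$ for
$x\in\K$ and $y\in\R^d$. Fix $v_0>0$ and let $S=\{x\in\K:v(x)\ge v_0\}$. Call a
deterministic function $\phi$ on $\K$ \emph{admissible} if it is $n^C$-Lipschitz
and $|\phi|\ge\log n$ outside $S$. For nonempty $A\subset\K$ and $0\le s<\infty$,
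let
$$
T_A(f)=\sup_Af,\qquad T_{A,s}(f)=\inf_{x\in A}\max_{B(x,s)}f.
$$
Let $\rho_0$ denote the distance $\rho$ at level zero.

\begin{lem}\label{lem:anti}
The following hold uniformly over admissible $\phi$ and over $A$ and $s$.
\begin{itemize}
\item[(a)] If $T$ is $T_A$ or $T_{A,s}$ and $c_1>0$ is fixed, then
$P(|T(\phi+G)|\le n^{-c_1})\le\eps_n$.
\item[(b)] If $V\approx G$, then
$|P(\rho_0(\phi+V,\phi)\le s)-P(\rho_0(\phi+G,\phi)\le s)|\le\eps_n$.
\end{itemize}
\end{lem}

\begin{proof}
{\bf Reduction.} Projection onto $\K$ shows that
$\Haus(B(x,s),B(x',s))\le\|x-x'\|$. So, with probability $1-\eps_n$, replacing $A$
by a net of polynomial size changes $T_{A,s}(\phi+G)$ by at most $2/n$. After
decreasing $c_1$, it suffices to prove (a) for $T(f)=\min_{j\le N}\sup_{B_j}f$,
with arbitrary nonempty sets $B_j\subset\K$ and $N\le n^C$.

{\bf Independent bumps.} Let $R=n^c$, with $c$ so small that $R\le h^{-1/2}$ and
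$R^{-d/2-1}\ge n^{-c_1}$. Cover $\K$ by lattice cubes $I$ of side $Rh$. Give them
$2^d$ colors so that the doubled cubes of one color have disjoint interiors. Let
the functions $\psi_I$, with values in $[0,1]$, be translates of one
$C/(Rh)$-Lipschitz function, with $\psi_I=1$ on $I$ and $\psi_I=0$ outside the open
doubled cube. Write $W=2^{-d/2}\sum_kW_k$, with an independent white noise for
each color, and put $\xi_I=\int\psi_I\,dW_{k(I)}/\|\psi_I\|_2$, where $k(I)$ is the
color of $I$. The $\xi_I$ are IID standard normal. With $\Psi=\sum_I\xi_I\psi_I$,
$$
G(x)=aR^{-d/2}\int M(u)\,(\sqrt v\,\Psi)(x-hu)\,du+G^\perp(x),
$$
where $a\asymp1$ is deterministic and $G^\perp$ is independent of $\xi$. Define
$$
G_\xi=aR^{-d/2}\sqrt v\,\sum_I\xi_I\psi_I+G^\perp.
$$
With probability $1-\eps_n$, we have $\max_I|\xi_I|\le\Lambda:=C\sqrt{\log n}$.
Then $\|G-G_\xi\|_\infty\le C\Lambda R^{-d/2-1}$, because $\int M=1$ and
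$\sqrt v$ is $\frac12$-H\"older at points of $\K$.

Let $\delta=C'\Lambda/R$ with $C'$ large. Adding $\delta$ to every $\xi_I$ raises
$G_\xi$ by more than $2n^{-c_1}+\|G-G_\xi\|_\infty$ on $S$, and by $o(1)$
everywhere. Outside $S$ the sign is determined by $\phi$. Hence, apart from
probability $\eps_n$, the event $|T(\phi+G)|\le n^{-c_1}$ implies
$$
T(\phi+G_{\xi-\delta\mathbf 1})\le0<T(\phi+G_{\xi+\delta\mathbf 1}).
$$
Pass from $\xi+\delta\mathbf 1$ to $\xi-\delta\mathbf 1$ one color at a time,
conditioning on $G^\perp$ and on the other colors. The value at any point then
involves at most one of the remaining $\xi_I$, with a nonnegative coefficient. So
$\{T\le0\}$ is a union $\mathcal A$ of at most $N$ orthants
$\{\xi_I\le b_{jI}\text{ for all }I\}$. It remains to show that, for every such
union,
\begin{equation}\label{eq:orth}
P(\xi-2\delta\mathbf 1\in\mathcal A)-P(\xi\in\mathcal A)\le\eps_n.
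\end{equation}

{\bf Unions of orthants.} Let $H=-\log\Phi$. The variables $E_I=H(\xi_I)$ are IID
standard exponential. In these coordinates $\mathcal A$ is a union $\mathcal O$ of
upper orthants $O_j$. Mills' ratio gives $|(\log H)'(t)|\le C(1+|t|)$. So when
$\max_I|\xi_I|\le\Lambda$, we have $H(\xi_I-2\delta)\le E_I':=(1+\beta)E_I$ with
$\beta=C\delta\Lambda$.

Let $E''$ be independent of $E'$, with IID exponential coordinates of rate
$\beta/(1+\beta)$. The coordinatewise minimum of $E'$ and $E''$ has the law of $E$,
and $P(E''\in O_j)=P(E'\in O_j)^\beta$. Discard the orthants with
$P(E'\in O_j)<1/(nN)$, at a total cost of $1/n$. If $E'$ lies in a remaining
orthant, then $E''$, and hence the minimum, lies in the first such orthant with
conditional probability at least $(nN)^{-\beta}$. Thus
$$
P(E'\in\mathcal O)-P(E\in\mathcal O)\le1/n+\beta\log(nN)\le\eps_n.
$$
This proves \eqref{eq:orth} and (a).

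{\bf Part (b).} Let $L=\{\phi\ge0\}$ and $A=\K\setminus(L\oplus s)$. The inclusion
$\{\phi+V\ge0\}\subset L\oplus s$ holds if $T_A(\phi+V)<0$ and fails if
$T_A(\phi+V)>0$. The inclusion $L\subset\{\phi+V\ge0\}\oplus s$ is equivalent to
$T_{L,s}(\phi+V)\ge0$. If $A$ or $L$ is empty, the corresponding inclusion always
holds. The event $\rho_0(\phi+V,\phi)\le s$ consists of these two inclusions and
their analogues for $-\phi,-V$. The four functionals are $1$-Lipschitz in the
uniform norm, so (a) gives the result.
\end{proof}

\section{Proofs for the kernel density estimator}

Apply Appendix~\ref{app:gauss} with $M=M_\tau$, $w_i=1$, $v=p$ and
$v_0=\lambda_0/2$. Put
$$
\phi=\sqrt m(p-\lambda),\qquad Z=\sqrt m(\hat p-p),\qquad Z^*=\sqrt m(\hat p^*-\hat p).
$$
Taylor's formula gives $\|\E\hat p-p\|_\infty\le Ch^{2+\delta_0}$, and
$\sqrt m\,h^{2+\delta_0}\le\eps_n$ by (H). Also $\hat p$ is
$Ch^{-d-1}$-Lipschitz, and $\phi\le-\sqrt m\lambda_0/2$ outside $S$.
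Lemma~\ref{lem:couple} therefore gives the following.
\begin{itemize}
\item[($\star$)] $Z\approx G$. On a set $\Omega_n$ of samples of probability
$1-\eps_n$, we have $\|Z\|_\infty\le C\sqrt{\log n}$, the function $\phi+Z$ is
admissible, and $Z^*\approx G$ under $P^*$.
\end{itemize}
We abbreviate $\hat t=\hat t_{1-\alpha}$.

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
{\bf The model saddle.} Define the continuous function
$$
\Gamma(a,b)=\begin{cases}(\sqrt{|a|}-\sqrt{|b|})^2,&ab\ge0,\\
|a|+|b|-\frac12\min(|a|,|b|),&ab<0.\end{cases}
$$
We claim that, on $\R^d$,
\begin{equation}\label{eq:Gamma}
\rho_0(Q+a,Q+b)^2=\Haus(\{Q+a=0\},\{Q+b=0\})^2=\Gamma(a,b).
\end{equation}
By symmetry we may work in the quadrant $x,y\ge0$, with $Q=x^2-y^2$. Exchanging
$x$ and $y$ reverses the sign of $Q$, so it is enough to treat upper level sets.
Take a point with $Q=z$ and let $z'>z$. If $z\ge0$, we reach $\{Q\ge z'\}$ by
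increasing $x$ by at most $\sqrt{z'}-\sqrt z$. If $z'\le0$, we reach it by
decreasing $y$ by at most $\sqrt{|z|}-\sqrt{|z'|}$. If $z<0<z'$, decrease $y$ by
$\sqrt{|z|}/2$, which gains at least $3|z|/4$, and increase $x$ by
$(z'+|z|/4)^{1/2}$. This move has squared length $z'+|z|/2$. Each bound decreases
as $z$ increases to $z'$, and each is the exact distance from the vertex of
$\{Q=z\}$ to $\{Q=z'\}$. This proves \eqref{eq:Gamma}.

Next suppose that a continuous function $g$ satisfies
\begin{equation}\label{eq:pert}
|g(u)-Q(u)-a|\le\delta(1+\|u\|),\qquad\text{with }\delta\le1/4.
\end{equation}
From any $u$, a move of length $s$ can raise $Q$, or lower it, by at least
$\max(s^2,2s\|u\|-s^2)\ge(s^2+s\|u\|)/2$. For $s=2\sqrt\delta$ this is at least
$\delta(1+\|u\|+s)$. So the sets $\{g\ge0\}$, $\{g\le0\}$ and $\{g=0\}$ are within
Hausdorff distance $2\sqrt\delta$ of the corresponding sets for $Q+a$.

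{\bf Localization.} Suppose that the critical points on $D$ are $x_1,\dots,x_k$,
and that $p(x)=\lambda+\lambda AQ(x-x_i)$ near $x_i$. Put
$$
\sigma^2=\lambda\int M_\tau^2,\qquad \ell^2=\frac{\sigma}{\lambda A\sqrt m},\qquad
a_i=\frac{Z(x_i)}\sigma,\qquad a_i^*=\frac{Z^*(x_i)}\sigma.
$$
By ($\star$), $(a_i)$ converges in law to a standard normal vector $(\xi_i)$. Under
$P^*$, $(a_i^*)$ converges in probability to the law of a standard normal vector
$(\xi_i^*)$, which we take independent of $(\xi_i)$. On a ball of radius of order
$1/\ell$,
$$
\sqrt m\,(\hat p(x_i+\ell u)-\lambda)/\sigma=Q(u)+Z(x_i+\ell u)/\sigma.
$$
The same holds for $\hat p^*$, with $Z+Z^*$ in place of $Z$. By \eqref{eq:incr} and
Dudley's inequality, $\E\sup_{B(x_i,sh)}|G-G(x_i)|\le C_3\sqrt s$ for all $s>0$,
where $C_3$ depends only on $M_\tau$ and an upper bound for $p$. Summing over
dyadic shells,
$$
\E\sup_u\frac{|G(x_i+\ell u)-G(x_i)|}{1+\|u\|}\le8C_3\sqrt{\ell/h}.
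$$
So the rescaled $\hat p$ and $\hat p^*$ satisfy \eqref{eq:pert} at every saddle,
with constants $a_i$ and $a_i+a_i^*$, except with probability at most
\begin{equation}\label{eq:exc}
24C_3k\sqrt{\ell/h}\,/(\sigma\delta)+o(1).
\end{equation}
Outside fixed small neighborhoods of the saddles, $\nabla p$ is bounded away from
zero near $D$. There the level sets move by $O_P(\sqrt{\log n/m})=o_P(\ell)$.
Therefore, except with probability \eqref{eq:exc},
\begin{equation}\label{eq:loc}
\begin{aligned}
\Big|\ell^{-1}\sup_{x\in D}d(x,\hat D)-\max_i\sqrt{|a_i|}\Big|&\le2\sqrt\delta,\\
\Big|\ell^{-1}\rho(\hat p^*,\hat p)-\max_i\sqrt{\Gamma(a_i,a_i+a_i^*)}\Big|&\le4\sqrt\delta.
\end{aligned}
\end{equation}
For the first line, note that $\Gamma(0,a)=|a|$ and that the origin is at distance
$\sqrt{|a|}$ from $\{Q+a=0\}$. The second line also holds with
$\Haus(D(\hat p^*),\hat D)$ in place of $\rho$, so what follows applies to both
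radii.

{\bf Part (i).} Here $k=1$ and $\ell/h\to0$, so $\delta$ is arbitrary. Let $q(a)$
be the $1-\alpha$ quantile of $\Gamma(a,a+\xi_1^*)$. This variable has a
continuous distribution function, strictly increasing on $[0,\infty)$. So $q$ is
continuous, and $\hat t/\ell-\sqrt{q(a_1)}\to0$ in probability. For $a\neq0$, we
have $\Gamma(a,b)\ge|a|$ exactly when $b/a\le0$ or $b/a\ge4$. Hence $|a|\le q(a)$
exactly when $\bar\Phi(|a|)+\bar\Phi(3|a|)\ge\alpha$, with equality only at
$|a|=z$. The coverage converges to $P(|\xi_1|\le z)$.

{\bf Part (ii).} Let $\Gamma_i=\Gamma(\xi_i,\xi_i+\xi_i^*)$. We always have
$\Gamma_1\le|\xi_1^*|$, and $\Gamma_1\le|\xi_1^*|-|\xi_1|/2$ when
$|\xi_1^*|\ge3|\xi_1|$. Given $|\xi_1^*|\ge y$, the overshoot $|\xi_1^*|-y$ tends
to zero in probability as $y\to\infty$. Hence
$$
P(\Gamma_1\ge y)=o\big(P(|\xi_1|>y)\big).
$$
Take $y$ large, and take $k$ close to the reciprocal of the geometric mean of
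these two probabilities. Then, for some $y'>y$,
$$
P\big(\max_{i\le k}\Gamma_i\ge y\big)<\alpha\eps/4,\qquad
P\big(\max_{i\le k}|\xi_i|\le y'\big)<\eps/4.
$$
Fix $\delta\le1/4$ with $\sqrt y+6\sqrt\delta<\sqrt{y'}$. Suppose that
\eqref{eq:exc} is eventually below $\alpha\eps/4$. By \eqref{eq:loc} and Markov's
inequality, $\hat t>(\sqrt y+4\sqrt\delta)\ell$ has probability at most
$\eps/2+o(1)$. The event $\sup_Dd(\cdot,\hat D)\le(\sqrt{y'}-2\sqrt\delta)\ell$
also has probability at most $\eps/2+o(1)$. This gives (ii).

It remains to find a density with $k$ saddles for which $\ell/h_{\rm opt}$ is small
enough. Take a smooth function $\zeta$ on $\R$ that equals $t^2$ near $0$, has
simple zeros at $\pm1$ and no further zeros, and tends to $-\infty$ at
$\pm\infty$. Take a smooth nondecreasing $F$ with $F(t)=0$ for $t\le-1$ and
$F(t)=1+t$ for $t\ge-\frac12$. Take a smooth cutoff $\chi$ with values in $[0,1]$,
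equal to one near $0$ and supported in the unit ball. For large $A$, let
$$
q_A(u)=F\big(\zeta(u_1)-u_2^2-\dots-u_d^2\big)+(A-1)\chi(A^2u)Q(u).
$$
This function is smooth, nonnegative and compactly supported. On the support of
the cutoff, $q_A-1$ is $Q$ times a positive function. So the origin is the only
critical point on $\{q_A=1\}$, and $q_A=1+AQ$ near it. The Laplacian of the last
term has squared $L_2$ norm $O(A^{2-2d})\to0$.

Let $p=\lambda\sum_{i\le k}q_A(\cdot-x_i)$, where the supports are disjoint and the
level $\lambda$ is the normalizing constant. As $A\to\infty$, the numbers
$\lambda$, $\sigma$, $\|p\|_\infty$ and $nh_{\rm opt}^{d+4}$ have positive finite
limits. Hence $\ell^2/h_{\rm opt}^2=\sigma/\{\lambda A(nh_{\rm opt}^{d+4})^{1/2}\}$
does not depend on $n$ and is $O(1/A)$. A large fixed $A$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:centre}]
Fix a sample in $\Omega_n$. Apply Lemma~\ref{lem:anti}(b) to the admissible
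function $\phi+Z$, once with $V=Z^*$ and once with $V=\sqrt m(\hat p'-p)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Let $\mathcal B$ be the intersection of $\{\sup_jg_j(f)>3t\}$ with the event in
(a), and let $b=P(\mathcal B)$. For $\omega\in\mathcal B$, let $j(\omega)$ be the
first index with $g_j(f)>3t$. Primes denote quantities computed from $\omega'$. If
both $\omega$ and $\omega'$ lie in $\mathcal B$, then at least one of
$$
\rho(f^\circ,f)>t,\qquad\rho(f^\circ,f')>t',\qquad g_{j(\omega)}(f')>t',\qquad g_{j(\omega')}(f)>t
$$
holds. Otherwise, assuming by symmetry that $t'\le t$, we would have
$$
g_{j(\omega)}(f)\le g_{j(\omega)}(f')+\rho(f',f^\circ)+\rho(f^\circ,f)\le2t'+t\le3t.
$$
Given $\omega\in\mathcal B$, the first and third events have probabilities at most
$\alpha$ and $\beta$. Given $\omega'\in\mathcal B$, the same holds for the second
and fourth. So $b^2\le2b(\alpha+\beta)$.
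\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Apply Lemma~\ref{lem:pair} with $f=\hat p$, $t=\hat t$ and
$f^\circ=\hat p+\hat p'-p$. For the $g_j$, take the maps $f\mapsto d(x,L^\pm(f))$,
with $x$ in a countable dense subset of $L^\pm(p)$. Lemma~\ref{lem:centre} at
$s=\hat t$ gives (a), with $\alpha+\eps_n$ in place of $\alpha$ and $\eta=\eps_n$.

For (b), take $x\in L^+(p)$; the other sign is symmetric. Suppose that the sample
is in $\Omega_n$ and that $d(x,L^+(\hat p))>\hat t$. Then
$|\phi(x)|\le\|Z\|_\infty$, so $x\in S$ and $\sigma_x^2:=\E G(x)^2\ge c$. If
$\hat p^*(x)\ge\lambda$, then $\rho(\hat p^*,\hat p)>\hat t$. Since $\phi(x)\ge0$,
$$
\alpha\ge P^*(\hat p^*(x)\ge\lambda)\ge P^*(Z^*(x)\ge-Z(x))\ge\Phi(Z(x)/\sigma_x)-\eps_n.
$$
As $Z\approx G$ and $\Phi(G(x)/\sigma_x)$ is uniform, this has probability at most
$\alpha+\eps_n$. So (b) holds with $\beta=\alpha+\eps_n$, and the first claim
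follows. The second follows from \eqref{eq:ivt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kappa}]
In this proof, divide $\phi,Z,Z^*$ and $G$ by $\sqrt\lambda$. Let
$\hat\phi=\phi+Z$ and
$$
L=\{\phi\ge0\},\qquad\hat L=\{\hat\phi\ge0\},\qquad e=\sup_{x\in L}d(x,\hat L).
$$
We show that $P(e>\kappa\hat t)\le4\eps+o(1)$, where $o(1)$ is always uniform over
(P). The argument applies equally to $-\phi,-Z$, so this suffices by
\eqref{eq:ivt}. We may assume $L\neq\emptyset$. Fix a dense sequence $(x_j)$ in
$L$. Realize the sample and $G$ on one space, and include the event
$\|Z-G\|_\infty\le\eps_n$ in $\Omega_n$.

Let $S_0=\{|\phi|\le\log n\}$. On $S_0$ we have $p/\lambda\to1$, so $S_0$ stays
away from the boundary of $\K$. Uniformly in $z\in S_0$, the field $G(z+h\,\cdot)$
converges in law, uniformly on bounded sets, to the stationary field
$G_0(u)=\int M_\tau(u-y)W(dy)$. Its variance is $\sigma_0^2=\int M_\tau^2$. On any
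closed ball, the law of $G_0$ has full support in the space of continuous
functions. Indeed, if a signed measure $\mu$ on the ball annihilates $G_0$, then
$M_\tau*\mu=0$. The Fourier transform of $\mu$ is then entire and vanishes near
zero, so $\mu=0$.

Choose $C_0\ge1$ so that $M_\tau$ is supported in the ball of radius $C_0/2$.
Choose $\theta\in(0,1)$ with $(1-\theta)^3\ge1/\kappa$, and put
$s_1=C_0/\{\theta(1-\theta)^2\}$. Below we choose small $\eta$ and $s_0$, then
$\delta$, then a large $J\ge2$, and finally a small $\alpha$. All depend only on
$\kappa,\eps$ and $M_\tau$.

If $\alpha<\Phi(-J/\sigma_0)$, then on $\Omega_n$ and for large $n$,
\begin{equation}\label{eq:revive}
\hat\phi(y)\ge-J\quad\Longrightarrow\quad\hat t\ge d(y,\hat L).
\end{equation}
Indeed, either $y\in\hat L$, or $y\in S_0$ and $P^*(\hat\phi(y)+Z^*(y)\ge0)>\alpha$.

{\bf Step 1: $e\ge s_1h$.} Let $\tilde\phi=\phi+G+\eps_n$, so that
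$\hat\phi\le\tilde\phi\le\hat\phi+2\eps_n$ on $\Omega_n$. Define $\tilde L$ and
$\tilde e$ from $\tilde\phi$ as $\hat L$ and $e$ are defined from $\hat\phi$. The
event $e\le s$ is $T_{L,s}(\hat\phi)\ge0$. Apply Lemma~\ref{lem:anti}(a) at the
$O(\log n)$ radii $h(1-\theta)^{-i}$, $i\ge0$, up to the first one that exceeds the
diameter of $\K$. With probability $1-o(1)$, the numbers $e$ and $\tilde e$ exceed
the same radii. In that case $e\ge s_1h$ implies $\tilde e\ge(1-\theta)e$.

Let $\tilde x$ be the first $x_j$ with $d(x_j,\tilde L)\ge(1-\theta)\tilde e$. It
is a function of $\tilde L$. Let $F_j$ be the set of paths of $G$ for which
$\tilde x=x_j$ and $\tilde\phi\le-J/2$ on $B(x_j,C_0h)$. For $x_j\notin S_0$, this
forces $\|G\|_\infty>\log n$.

For $x_j\in S_0$, the function $k_j=\E G(x_j)G(\cdot)$ vanishes outside
$B(x_j,C_0h)$ and is bounded by $2\sigma_0^2$. Let $b=J/(8\sigma_0^2)$. Adding
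$bk_j$ to a path in $F_j$ does not change $\tilde L$. Hence
$\{G-bk_j\in F_j\}\subset\{\tilde x=x_j\}$, and these events are disjoint. On $F_j$
we have $G(x_j)\le-J/2$, so the Cameron--Martin formula gives
$$
P(G-bk_j\in F_j)=\E\,1_{F_j}(G)\,e^{-bG(x_j)-b^2k_j(x_j)/2}\ge e^{J^2/(32\sigma_0^2)}P(G\in F_j).
$$
Summing over $j$, we get $P(G\in\bigcup_jF_j)\le\eps+o(1)$ when $J$ is large.

Outside this union, some $y\in B(\tilde x,C_0h)$ has $\hat\phi(y)\ge-J$. By
\eqref{eq:revive} and $\hat L\subset\tilde L$,
$$
\hat t\ge(1-\theta)^2e-C_0h\ge(1-\theta)^3e.
$$
So $P(e\ge s_1h,\ e>\kappa\hat t)\le\eps+o(1)$.

When $0<e<s_1h$, put $\hat s=(1-\theta)e$ and let $\hat x$ be the first $x_j$ with
$d(x_j,\hat L)>\hat s$. Then $\hat\phi<0$ on $B(\hat x,\hat s)$, and
$\hat x\in S_0$ on $\Omega_n$. Call a pair $(x,s)$ \emph{flat} if $x\in L$,
$0<s\le s_0h$, and $\phi\le\eta$ on $B(x,\theta s)$. This notion is deterministic.

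{\bf Step 2: $(\hat x,\hat s)$ is flat.} Take $s_0\le1$. We claim that every flat
pair $(x,s)$ has $\phi\le\eta':=6\eta/\theta^2$ on $B(x,s)$. By (P) and (H), $\phi$
is within $o(1)$ of its quadratic Taylor polynomial $\Pi$ at $x$, on $B(x,h)$. For
$\|u\|=s$, write $g(t)=\Pi(x+tu)-\Pi(x)=b_1t+b_2t^2$. Then $g(\pm\theta)\le2\eta$,
so $b_2\le2\eta/\theta^2$. For $\theta\le t\le1$,
$$
g(t)=(t/\theta)g(\theta)+b_2t(t-\theta)\le4\eta/\theta^2,
$$
and the claim follows.

If flat pairs exist, fix one, $(x^\dagger,s^\dagger)$, whose radius is at least
$1-\theta$ times the supremum of all flat radii. Choose $\eta$ and $s_0$ so small
that $\eta'\le1$ and
$P(G_0(0)\le0,\ \max_{\|u\|\le s_0}G_0(u)\ge-\eta')<\eps$. For large $J$, with
probability at least $1-2\eps-o(1)$ we have $|Z|\le J$ on $B(x^\dagger,h)$ and one
of the following holds.
\begin{itemize}
\item $Z<-\eta'$ on $B(x^\dagger,s^\dagger)$. Then $d(x^\dagger,\hat L)>s^\dagger$,
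and \eqref{eq:revive} gives $\hat t\ge s^\dagger$.
\item $Z(x^\dagger)\ge0$. Then $x^\dagger\in\hat L$. If $Z^*<-J-1$ on
$B(x^\dagger,h)$, the set $\{\hat\phi+Z^*\ge0\}$ misses $B(x^\dagger,s^\dagger)$.
By full support, this has $P^*$-probability bounded below in terms of $J$. So
$\hat t\ge s^\dagger$ if $\alpha$ is small.
\end{itemize}
If $(\hat x,\hat s)$ is flat, then $s^\dagger\ge(1-\theta)^2e\ge e/\kappa$. So this
case contributes at most $2\eps+o(1)$.

{\bf Step 3: $(\hat x,\hat s)$ is not flat.} Let $\mathcal B$ be the part of
$\Omega_n$ on which $\kappa\hat t<e<s_1h$ and $(\hat x,\hat s)$ is not flat. On
$\mathcal B$ we have $\hat t<(1-\theta)\hat s$. By \eqref{eq:revive},
\begin{equation}\label{eq:deep}
\hat\phi<-J\text{ on }B(\hat x,\theta\hat s),\qquad\text{and in particular }Z(\hat x)<-J.
\end{equation}
Let $\psi_1\equiv-\eta/2$. Let $\psi_2$ be continuous with $|\psi_2|\le1$, equal to
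$1$ for $\|u\|\le\theta s_0/4$ and to $-1$ for $\|u\|\ge\theta s_0/2$. For $z$ in a
maximal $\theta s_0h/4$-separated subset of $S_0$ and $i=1,2$, let
$$
\mathcal E_{z,i}=\Big\{\sup_{\|u\|\le2s_1}|G(z+hu)-\psi_i(u)|<\eta/4\Big\}.
$$
By full support, $P(\mathcal E_{z,i})\ge q>0$ for large $n$. Each of these events
depends only on $W$ near $z$, so they split into $N_0$ classes of independent
events. Neither $q$ nor $N_0$ depends on $J$ or $\alpha$.

Take two independent copies $\omega,\omega'$ of the whole experiment. For
$\omega'\in\mathcal B$, let $z$ be a net point within $\theta s_0h/4$ of $\hat x'$.
Let $i=1$ if $\phi>\eta$ somewhere in $B(\hat x',\theta\hat s')$. Otherwise let
$i=2$; in this case $\hat s'>s_0h$, because the pair is not flat. Suppose that
\begin{equation}\label{eq:pairs}
\omega,\omega'\in\mathcal B,\qquad\hat s\le\hat s',\qquad\omega\in\mathcal E_{z,i}.
\end{equation}
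If $i=1$, then $-\eta<Z<0$ on $B(\hat x',\hat s')$. If $i=2$, then $Z(\hat x')>0$,
$Z<2$ on $B(\hat x',\theta\hat s')$, and $Z<0$ on the rest of
$B(\hat x',\hat s')$. In both cases $\hat L$ meets $B(\hat x',\theta\hat s')$. In
both cases, using \eqref{eq:deep} for $\omega'$, we have $\phi+Z+Z'<0$ on
$B(\hat x',\hat s')$. Therefore
$$
\rho(\hat p+\hat p'-p,\hat p)\ge(1-\theta)\hat s'>\hat t.
$$
By Lemma~\ref{lem:centre}, the event \eqref{eq:pairs} has probability at most
$\alpha+o(1)$.

We now bound this probability from below. Let $\delta=q\eps^2/8$ and
$\mathcal B_s=\mathcal B\cap\{\hat s\le s\}$. By taking quantiles, select at most
$2/\delta+1$ of the nested events $\mathcal B_s$ so that each $\mathcal B_s$
contains a selected event of probability at least $P(\mathcal B_s)-\delta/2$. For
any event $\mathcal F$, Bessel's inequality gives
$\sum_{z,i}{\sf Cov}(1_{\mathcal F},1_{\mathcal E_{z,i}})^2\le N_0$. Call $(z,i)$
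exceptional if its covariance with some selected event exceeds $\delta/2$ in
absolute value. There are at most $4N_0\delta^{-2}(2/\delta+1)$ exceptional
indices, and all other indices satisfy
$$
P(\mathcal B_s\cap\mathcal E_{z,i})\ge qP(\mathcal B_s)-\delta\qquad\text{for all }s.
$$
The exceptional indices are deterministic, and the bound on their number does not
involve $J$ or $\alpha$. So for large $J$, the probability that $Z'<-J$ somewhere
within distance $h$ of an exceptional $z$ is at most $\delta+o(1)$. By
\eqref{eq:deep}, this bounds the probability that $\omega'\in\mathcal B$ and its
index is exceptional. Finally,
$P(\omega,\omega'\in\mathcal B,\ \hat s\le\hat s')\ge P(\mathcal B)^2/2$ by
symmetry. Conditioning on $\omega'$, we obtain
$$
\tfrac12qP(\mathcal B)^2-2\delta\le\alpha+o(1).
$$
With $\alpha\le\delta$, this gives $P(\mathcal B)\le\eps+o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
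By ($\star$), $Z+Z^*\approx\sqrt2G$. By Lemma~\ref{lem:couple} and the bias bound,
also $\sqrt m(\hat p_{\lfloor n/2\rfloor}-p)\approx\sqrt2G$. Apply
Lemma~\ref{lem:anti}(b) with $2v$ in place of $v$. It shows that
$\rho(\hat p^*,p)>w_{\lfloor n/2\rfloor}(\alpha\beta)$ has unconditional
probability at most $\alpha\beta+\eps_n$. By Markov's inequality, its
$P^*$-probability exceeds $\alpha$ with probability at most $\beta+\eps_n/\alpha$.
Now use $\rho(\hat p^*,\hat p)\le\rho(\hat p^*,p)+\rho(\hat p,p)$.
\end{proof}

\section{Proof for the local polynomial regression}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Multiplication by a positive function does not change signs. So we may work at
level zero with
$$
\phi=\sqrt m\,p_X(r-\lambda),\qquad Z=\sqrt m\,p_X(\hat r-r),\qquad Z^*=\sqrt m\,p_X(\hat r^*-\hat r).
$$
Let $w_i=Y_i-r(X_i)$, so that $v=p_X{\sf Var}(Y\mid X=\cdot)$, and take
$v_0=L_0^{-2}$, so that $S=\K$. The Lipschitz condition on $v$ holds because $\K$
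lies in the interior of $[0,1]$. The proofs of Lemma~\ref{lem:centre} and
Theorem~\ref{thm:three} use only ($\star$), so it is enough to verify ($\star$).

For $(j,b)=(1,h)$ and $(j,b)=(3,h/\tau)$, let $u_i=(X_i-x)/b$,
$\pi_j(u)=(1,u,\dots,u^j)^T$ and $\Xi_j=\int\pi_j\pi_j^TK$. Put
$$
\hat\Xi_j(x)=\frac1{nb}\sum_i\pi_j(u_i)\pi_j(u_i)^TK(u_i),\qquad
\hat V_j(x)=\frac1{nb}\sum_i\pi_j(u_i)K(u_i)w_i.
$$
Let $\Delta=h+\sqrt{\log n/m}$. By Bernstein's inequality on a grid, with
probability $1-\eps_n$ and uniformly on $\K$,
$$
\frac1{nb}\sum_iu_i^lK(u_i)=p_X(x)\int u^lK(u)du+O(\Delta)\quad(0\le l\le6),\qquad
\hat V_j=O\big(\sqrt{\log n/m}\big).
$$
On this event $\hat\Xi_j^{-1}=(p_X\Xi_j)^{-1}+O(\Delta)$, and $\hat r$ is
$n^C$-Lipschitz. Expand $r(X_i)$ to second order about $x$. Since a local fit of
degree $j$ reproduces polynomials of degree $j$,
\begin{align*}
\hat r_h&=r+\tfrac12h^2r''\,(c_K+O(\Delta))+e_1^T\hat\Xi_1^{-1}\hat V_1+O(h^{2+\delta_0}),\\
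\tfrac12h^2\hat r^{(2)}_{h/\tau}&=\tfrac12h^2r''+\tau^2e_3^T\hat\Xi_3^{-1}\hat V_3+O(h^{2+\delta_0}),
\end{align*}
where $e_1$ and $e_3$ are coordinate vectors. By (H), the quantities
$\sqrt m\,h^{2+\delta_0}$, $\sqrt m\,h^2\Delta$ and $\Delta\sqrt{\log n}$ are at
most $\eps_n$. Hence $\|Z-U\|_\infty\le\eps_n$, where $U$ is the process of
Lemma~\ref{lem:couple} for the even kernel
$$
M(u)=K(u)-c_K\tau^3e_3^T\Xi_3^{-1}\pi_3(\tau u)K(\tau u).
$$
This kernel has $\int M=1-c_K\tau^2e_3^Te_1=1$.

By Bernstein's inequality under $P^*$, the same bounds hold for the bootstrap
sample, outside a set of original samples of probability $\eps_n$. Subtracting the
two expansions gives $P^*(\|Z^*-U^*\|_\infty>\eps_n)\le\eps_n$.
Lemma~\ref{lem:couple} now gives ($\star$).
\end{proof}

\end{document}
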